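# Exact Conditions for Incremental Stability and Convergence of Linear Plants with First-Order Projection Elements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence of discrete-time loops with first-order projection elements (FOPEs), such as the hybrid integrator-gain system (HIGS), is usually certified through sufficient conditions for incremental input-to-state stability (δISS). This paper asks how much is lost along that route. We consider a linear plant with any number of nondegenerate FOPEs, and assume that the transfer matrix from the disturbance to the FOPE inputs has full row rank. First, the loop is δISS if and only if an explicit constrained joint spectral radius $\rho$ is less than one, and its incremental gains equal those of the associated switched linear system. Second, for almost all parameters, convergence is equivalent to δISS: outside an explicit exceptional set, $\rho>1$ implies that some periodic input has an unstable periodic response. For HIGS-like elements and a disturbance channel without zeros on the unit circle, the equivalence has no exceptions. Third, we determine exactly when an isolated FOPE is convergent. In particular, the discrete-time HIGS with fast sampling is not. An example shows that a loop can have a globally attractive response to every sinusoid without being convergent.

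## 1 Introduction

Projection-based controllers keep their input-output pair in a sector by projecting the state of a linear filter. The best-known example is the HIGS [2], whose discrete-time version [3] is a special case of the FOPE [1]. Since these controllers are nonlinear, a frequency-domain assessment requires the steady-state response to be independent of the initial state. This property, called convergence, underlies nonlinear Bode plots [6].

Bertollo, van den Eijnden and Heemels [1] obtain convergence from δISS. They obtain δISS either from a small-gain condition or from linear matrix inequalities (LMIs) that ask for a common quadratic Lyapunov function of the modes, extending [5]. A small-gain condition for the continuous-time HIGS is given in [4]. These conditions are sufficient, and there are two reasons to expect a large gap. The LMIs disregard the sector, although the sector decides when each mode is active. Moreover, convergence does not imply incremental stability for general discrete-time systems [7].

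In this paper, we therefore ask *whether a FOPE loop can be convergent for any reason other than stability of its modes under switching*. For a disturbance channel of full row rank, the answer is almost always no. We make three contributions.

First, we identify the mode sequences that a disturbance can produce. The sector imposes a single restriction, and only when its lower slope is zero. This gives a necessary and sufficient condition for δISS and the exact incremental gains (Theorem 4.3).

Second, we show that convergence is equivalent to δISS for HIGS-like elements when the disturbance channel has no zeros on the unit circle (Theorem 5.1), and for almost all loops with general elements (Theorem 5.4 and Corollary 5.5). The difficulty is that a mode sequence can force the signals to grow or decay. An unstable sequence therefore need not occur along any steady state.

Third, we classify the isolated FOPEs that are convergent (Theorem 5.6). Some have an unstable nominal pole, but arbitrarily weak feedback destroys their convergence.

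Several ingredients are known. For static nonlinearities, inputs can move the operating point and so defeat incremental properties of a stable loop [8, 9]; see also [14]. A FOPE has memory, so its operating points cannot be chosen independently. Constrained joint spectral radii and multi-step LMIs are studied in [10]. Our compactness and trace arguments follow standard lines for matrix semigroups [11, 12].

Section 2 recalls the stability notions and Section 3 states the problem. Sections 4 and 5 treat δISS and convergence, respectively, and Section 6 contains examples. Technical proofs are in the appendices.

**Notation:** We write $z_j$ for a signal at time $j$, and abbreviate $z_j,z_{j-1}$ to $z,z^-$. The prefix $\delta$ denotes a difference between two solutions or inputs. The Euclidean norm is $|\cdot|$, the induced matrix norm is $\|\cdot\|$, and $\Pi_{\mathcal S}$ is the projection on an interval $\mathcal S$.

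## 2 Preliminaries: Incremental stability and convergence

Consider $X=F(X^-,w^-)$ with $F$ continuous. We use the notions of [1, Section 2].

**Definition 2.1.** The system is *δISS* if there exist $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that any two solutions with bounded inputs satisfy
$$|\delta X_j|\le\beta(|\delta X_0|,j)+\gamma(\|\delta w\|_\infty),\qquad j\ge0.$$
It is *δUGAS* if this estimate holds, with a single $\beta$, whenever the two inputs coincide.

**Definition 2.2.** The system is *convergent* if, for each bounded input $w$ on $\mathbb Z$, there is exactly one bounded solution $\bar X$ on $\mathbb Z$, and there exists $\beta\in\mathcal{KL}$, which may depend on $w$, such that every solution with this input satisfies
$$|X_j-\bar X_j|\le\beta(|X_0-\bar X_0|,j),\qquad j\ge 0. \tag{1}$$

This property is called uniform global convergence in [1]. If $F(0,0)=0$, then δISS implies convergence [1, Corollary 2.9].

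*Remark 2.3.* A bounded solution on $\mathbb Z$ exists whenever there is a nonempty compact forward invariant set, by a diagonal argument. If $X_j-\bar X_j\to0$ uniformly for $X_0$ in bounded sets, then (1) holds with
$$\beta(r,j)=2^{-j}r+\sup_{l\ge j}\ \max_{|X_0-\bar X_0|\le r}|X_l-\bar X_l|.$$

## 3 Projection elements and problem formulation

### 3.1 Projection elements and their modes

A FOPE with parameters $a\in\mathbb R$, $b>0$ and $k_1<k_2$ is the scalar system
$$u=\Pi_{\mathcal S(e)}(au^-+be),\qquad \mathcal S(e):=\{ke:k\in[k_1,k_2]\}. \tag{2}$$
The discrete-time HIGS with sampling time $T$ has $a=1$, $b=\omega_hT$, $k_1=0$ and $k_2=k_h$.

At each time, at least one of the following equations holds:
$$\text{mode }0:\ u=au^-+be,\qquad \text{mode }1:\ u=k_1e,\qquad \text{mode }2:\ u=k_2e.$$
Let $\operatorname{sat}:=\Pi_{[k_1,k_2]}$. For $e\ne0$, equation (2) reads
$$u=\operatorname{sat}(r)\,e,\qquad r:=b+au^-/e.$$
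The element is *strictly in mode $s$* if $e\neq0$ and $r\in I_s$, where
$$I_0:=(k_1,k_2),\qquad I_1:=(-\infty,k_1),\qquad I_2:=(k_2,\infty).$$

**Assumption 3.1.** Every element is nondegenerate: $a\ne0$, $k_2\ne0$ and $b\notin\{k_1,k_2\}$.

The *rest mode* $f$ of an element is defined by $b\in I_f$. Note that $\operatorname{sat}(b)\ne0$. There are two situations:

- If $u^-=0$, then $u=\operatorname{sat}(b)e$, and every $e\ne0$ puts the element strictly in mode $f$.
- If $u^-\ne0$, then any $r\ne b$ is obtained by choosing $e=au^-/(r-b)$. This choice gives
$$u=\mu(r)\,u^-,\qquad \mu(r):=\frac{a\operatorname{sat}(r)}{r-b}. \tag{3}$$

We call mode 1 a *reset* if $k_1=0$.

### 3.2 Problem formulation

Consider the plant
$$x=Ax^-+Bu^-+Dw^-,\qquad e=-Cx, \tag{4}$$
with $x\in\mathbb R^n$ and $e,u\in\mathbb R^m$. Each component of $u$ is generated from the corresponding component of $e$ by a FOPE with its own parameters. We omit the element index from these parameters. Define
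$$G(z):=C(zI-A)^{-1}B,\qquad G_w(z):=C(zI-A)^{-1}D,\qquad Z(z):=\begin{bmatrix}zI-A&-D\\ C&0\end{bmatrix}.$$

**Assumption 3.2.** The rational matrix $G_w$ has rank $m$. Equivalently, $Z(z)$ has full row rank for all but finitely many $z$.

For $m=1$, this only says that the disturbance affects the error. *Assumptions 3.1 and 3.2 are in force throughout.*

The closed loop has state $X=(x,u)$. Its right-hand side is continuous and satisfies $F(cX,cw)=cF(X,w)$ for all real $c$.

A *letter* $s\in\{0,1,2\}^m$ assigns a mode to each element. We write $\mathbf 0$, $\mathbf 2$ and $\mathbf f$ for the letters that assign to all elements mode 0, mode 2 and their rest modes. Under the letter $s$ we have $u=\alpha_su^-+\kappa_se$, where $\alpha_s,\kappa_s$ are diagonal with pairs of entries $(a,b)$, $(0,k_1)$ or $(0,k_2)$. Hence
$$X=M_sX^-+E_sw^-,\qquad M_s:=\begin{bmatrix}A&B\\-\kappa_sCA&\alpha_s-\kappa_sCB\end{bmatrix},\quad E_s:=\begin{bmatrix}D\\-\kappa_sCD\end{bmatrix}. \tag{5}$$
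If all elements are strictly in the modes $s$, then $F$ coincides with (5) near $(X^-,w^-)$.

**Definition 3.3.** A word $\sigma=s_1\cdots s_N$ is *admissible* if every element that is reset at a position $j<N$ is in its rest mode at position $j+1$. With $M_\sigma:=M_{s_N}\cdots M_{s_1}$, let
$$\rho:=\lim_{N\to\infty}\ \max\{\|M_\sigma\|^{1/N}:\sigma\text{ admissible of length }N\}. \tag{6}$$

Subwords of admissible words are admissible, so the limit exists by submultiplicativity. If no element has $k_1=0$, every word is admissible and $\rho$ is the ordinary joint spectral radius. Our goal is to characterize δISS and convergence of the loop in terms of $\rho$.

## 4 An exact condition for δISS

The next two lemmas, proved in Appendix A, show that the admissible words are exactly the ones that matter. The first applies the segment argument of [1, 5] to whole trajectories rather than to single steps.

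**Lemma 4.1.** *For any two solutions and any $N$, the sequence $(\delta X_1,\dots,\delta X_N)$ is a convex combination of solutions of (5) along admissible words, each with initial state $\delta X_0$ and input $\delta w$.*

**Lemma 4.2.** *For every admissible word $s_1\cdots s_N$, there are a time $d$ and an input such that the solution from $X_0=0$ is strictly in the modes $s_j$ at time $d+j$, for $j=1,\dots,N$.*

Fix an output $y=HX$ and $p\in[1,\infty]$. The *incremental gain* $\gamma_p\in[0,\infty]$ is the least constant such that
$$\|(\delta y_1,\dots,\delta y_N)\|_p\le\gamma_p\|(\delta w_0,\dots,\delta w_{N-1})\|_p$$
for all $N$ and all pairs of solutions from $X_0=0$. Let $\gamma_p(\sigma)$ be the corresponding induced norm of the linear system (5) along $\sigma$.

**Theorem 4.3.** *Under Assumptions 3.1 and 3.2, the following are equivalent:*

1. *The loop is δISS.*
2. *The loop is δUGAS.*
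3. *There exist $N\ge1$ and $Q\succ0$ such that $M_\sigma^\top QM_\sigma\prec Q$ for all admissible words of length $N$.*
4. *$\rho<1$.*

*Moreover, $\gamma_p=\sup_\sigma\gamma_p(\sigma)$, where the supremum is over all admissible words.*

*Proof.* The implication 1 ⇒ 2 is immediate. For 3 ⇒ 4, cut a long word into subwords of length $N$ and use the norm defined by $Q$.

*From 2 to 3:* Choose $N$ with $\beta(1,N)\le1/2$. Scaling the initial states and the input by $1/|\delta X_0|$ shows that $|\delta X_N|\le|\delta X_0|/2$ for all pairs of solutions with a common input. Given an admissible $\sigma$ of length $N$, take the solution of Lemma 4.2 and perturb its state slightly at time $d$. The perturbed solution has the same modes, so $\delta X_{d+N}=M_\sigma\delta X_d$. Hence $\|M_\sigma\|\le1/2$, and item 3 holds with $Q=I$.

*From 4 to 1:* There are $c\ge1$ and $\theta\in(0,1)$ with $\|M_\sigma\|\le c\theta^{l}$ for every admissible word of length $l$. Lemma 4.1 and variation of constants give
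$$|\delta X_j|\le c\theta^j|\delta X_0|+\frac{c\max_s\|E_s\|}{1-\theta}\|\delta w\|_\infty.$$

*The gain:* Lemma 4.1 gives $\gamma_p\le\sup_\sigma\gamma_p(\sigma)$. Conversely, perturb the input of Lemma 4.2 slightly at times $d,\dots,d+N-1$. The resulting increment vanishes up to time $d$ and then follows (5) along $\sigma$. Thus $\gamma_p\ge\gamma_p(\sigma)$. ∎

For $N=1$, item 3 is the LMI test of [1, Corollary 5.3], with contraction factor less than one.

The constant words $\mathbf 0\mathbf 0\cdots$ and $\mathbf 2\mathbf 2\cdots$ are always admissible. Hence δISS requires stability of both the unprojected loop and the loop with the static gains $k_2$. In addition, *projection never lowers an incremental gain below that of either linear loop*.

**Example 4.4 (Exact gain of a FOPE).** An isolated element corresponds to the plant $e=w^-$. Here $\rho=|a|$, so the element is δISS exactly when $|a|<1$. In that case, consider a word that ends with a mode of gain $k\in\{k_1,k_2\}$ followed by $l$ zeros. The absolute values of the coefficients of $\delta e$ in the final $\delta u$ sum to
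$$|a|^l|k|+(1-|a|^l)\frac b{1-|a|}.$$
For a word consisting only of $l$ zeros, the first term is absent. With $\bar k:=\max\{|k_1|,|k_2|\}$, it follows that
$$\gamma_\infty=\max\Big\{\bar k,\ \frac b{1-|a|}\Big\}.$$
The bound in [1] is $(b+\bar k)/(1-|a|)$; see [4] for continuous time. For the element of [1, Section 6.1], the exact gain is $0.75$, while that bound is $2.75$. ∘

## 5 From convergence to δISS

Lemma 4.2 concerns finite horizons. To contradict convergence, a word must be sustained by a bounded solution, and (3) ties the amplitude of $u$ to the modes. We first treat elements for which this is no obstacle.

### 5.1 HIGS-like elements

Call an element *HIGS-like* if
$$k_1=0\quad\text{and}\quad|k_2-b|<|a|k_2.$$
This includes every HIGS with $\omega_hT<k_h$, as well as both FOPEs simulated in [1].

**Theorem 5.1.** *Let Assumptions 3.1 and 3.2 hold. Suppose that all elements are HIGS-like and that $Z(z)$ has full row rank for $|z|=1$. Then the loop is convergent if and only if it is δISS.*

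*Proof.* Suppose that the loop is convergent. By Theorem 4.3, it suffices to show that $\rho<1$.

*Sustaining an infinite word:* Let $s_1s_2\cdots$ be admissible, and put $s_j=\mathbf 0$ for $j\le0$. For each element, use
$$r=\frac b{1+|a|}\in I_0,\qquad r=-1\in I_1,\qquad r=b+|a|k_2\in I_2$$
in the respective modes. Directly after a reset, use $e=1/\operatorname{sat}(b)$ instead. The first and third values of $r$ satisfy $|\mu(r)|=1$. Starting from $u_0=1$, we thus obtain a trajectory on $\mathbb Z$ that is strictly in the prescribed modes, and in which $(u^-,e)$ takes finitely many values.

The right inverse $Z^*(ZZ^*)^{-1}$ is smooth on the unit circle, and its Fourier coefficients are real and summable. Convolving them with $(Bu,-e)$ gives bounded $x,w$ that satisfy (4). The resulting bounded solution is the solution $\bar X$ of Definition 2.2.

*Decay of the products:* Since $(u^-,e)$ takes finitely many values, there is $\varepsilon>0$ such that increments from $\bar X$ satisfy $\delta X_j=M_{s_j}\delta X_{j-1}$ whenever $|\delta X_{j-1}|<\varepsilon$. By (1), sufficiently small increments stay in this range and tend to zero. Thus $M_{s_j}\cdots M_{s_1}\to0$ for every infinite admissible word.

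By König's lemma, there is $N$ such that every admissible word of length $N$ has a prefix $\tau$ with $\|M_\tau\|\le1/2$. Removing such prefixes repeatedly from a long word gives $\rho\le2^{-1/N}<1$. ∎

### 5.2 General elements

For general parameters, some modes cannot be held at constant amplitude. The following lemma, proved in Appendix A, shows that two suitable steps per period compensate for any growth or decay.

Call an admissible word *closed* if its last letter contains no reset. Concatenations of closed words are closed.

**Lemma 5.2.** *Let $\sigma$ be a closed word. Suppose that each element either is reset somewhere in $\sigma$, or has mode $f$ and mode $2$ at two distinct positions. If $M_\sigma$ has an eigenvalue of modulus greater than one, then some periodic input has an unstable periodic solution. In particular, the loop is not convergent.*

It remains to insert these steps without annihilating the unstable direction. This is possible under the following condition.

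**Assumption 5.3.**

- (a) If $m=1$, then $G$ is neither $0$ nor $a/(bz)$. If $m\ge2$, the directed graph of the entries of $G$ that are not identically zero is strongly connected.
- (b) For each element with $k_1=0$, the number $\lambda:=ak_2/(k_2-b)$ is not an eigenvalue of $M_{\mathbf 2}$.

**Theorem 5.4.** *Let Assumptions 3.1, 3.2 and 5.3 hold. If $\rho>1$, then some periodic input has an unstable periodic solution. Consequently,*
$$\rho<1\iff\delta\text{ISS}\ \Longrightarrow\ \text{convergent}\ \Longrightarrow\ \rho\le1.$$

*Proof.* We construct a word to which Lemma 5.2 applies. All spaces are taken over $\mathbb C$.

*Removing hidden dynamics:* Let $\mathcal R_0$ be the reachable subspace of $(A,B)$, and set
$$\mathcal R:=\mathcal R_0\times\mathbb C^m,\qquad \mathcal U:=\{(x,0)\in\mathcal R: CA^lx=0\text{ for all }l\ge1\},\qquad \mathcal V:=\mathcal R/\mathcal U.$$
Both $\mathcal R$ and $\mathcal U$ are invariant under every $M_s$. The maps induced on $\mathcal U$ and on $\mathbb C^{n+m}/\mathcal R$ do not depend on $s$. If either has an eigenvalue of modulus greater than one, the word $\mathbf f\mathbf 2$ suffices.

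Otherwise, the admissible products are unbounded on $\mathcal V$. Indeed, if they were bounded there, the block-triangular structure would make $\|M_\sigma\|$ grow at most polynomially with the length of $\sigma$, contradicting $\rho>1$.

Replacing the resets in the last letter of an admissible word $\sigma$ by mode 2 gives a closed word $\sigma'$. We have $M_\sigma=PM_{\sigma'}$, where $P$ sets some components of $u$ to zero and preserves $\mathcal R$ and $\mathcal U$. There are finitely many such $P$, so the products along closed words are also unbounded on $\mathcal V$.

*Irreducibility:* Let $\mathcal W$ be a subspace with $\mathcal U\subseteq\mathcal W\subseteq\mathcal R$ that is invariant under all letters without resets. We show that $\mathcal W$ equals $\mathcal U$ or $\mathcal R$. Write $\eta(X):=-C(Ax+Bu)$. Let $v_i$ be the unit vector of the $i$-th component $u^i$ of $u$, and let $\mathcal I:=\{i:v_i\in\mathcal W\}$.

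Fix $i\notin\mathcal I$. We claim that
$$u^i=\eta^i=0\quad\text{on }\mathcal W. \tag{7}$$
Changing the $i$-th mode of $\mathbf 2$ to $0$ changes $M_{\mathbf 2}X$ by $(au^i+(b-k_2)\eta^i)v_i$. Since $v_i\notin\mathcal W$, we get
$$au^i+(b-k_2)\eta^i=0\quad\text{on }\mathcal W. \tag{8}$$
If $k_1\ne0$, changing that mode to $1$ similarly gives $\eta^i=0$, and (7) follows. If $k_1=0$, then (8) gives $u^i(M_{\mathbf 2}X)=k_2\eta^i(X)=\lambda u^i(X)$ on $\mathcal W$. By Assumption 5.3(b), $M_{\mathbf 2}-\lambda I$ maps $\mathcal W$ onto itself. Hence $u^i=0$ on $\mathcal W$, and (8) again gives (7).

Subtracting multiples of the $v_i$, $i\in\mathcal I$, from $M_{\mathbf 2}X$ now shows that
$$(x,u)\in\mathcal W\ \Longrightarrow\ (Ax+Bu,0)\in\mathcal W. \tag{9}$$
If $\mathcal I$ is empty, (7) and (9) give $\mathcal W=\mathcal U$. Otherwise, $(A^lB_h,0)\in\mathcal W$ for all $h\in\mathcal I$ and $l\ge0$, where $B_h$ is the $h$-th column of $B$. Applying (7) to these vectors and to $v_h$ gives $G_{ih}\equiv0$ for all $i\notin\mathcal I$ and $h\in\mathcal I$. By Assumption 5.3(a), $\mathcal I$ contains every index, so $\mathcal W=\mathcal R$.

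Burnside's theorem states that a unital algebra of complex matrices without a nontrivial invariant subspace is the full matrix algebra [12]. Therefore the products along closed words, including the empty word, span $\operatorname{End}(\mathcal V)$.

*Inserting the two steps:* For $s\in\{\mathbf f,\mathbf 2\}$, the matrix $\kappa_s$ is invertible. If $M_s$ vanished on $\mathcal V$, then $M_sv_i\in\mathcal U$ for all $i$. This would give $CB=\kappa_s^{-1}\alpha_s$ and $CA^lB=0$ for $l\ge1$, that is, $G(z)=\kappa_s^{-1}\alpha_s/z$. Assumption 5.3(a) excludes this.

From now on, all products are regarded as maps on $\mathcal V$. Since $M_{\mathbf 2}$ and $M_{\mathbf f}$ are nonzero, the spanning property gives a closed word $\tau$ with
$$W:=M_{\mathbf 2}M_\tau M_{\mathbf f}\ne0.$$
The products $M_{\tau'}WM_{\tau''}$ with $\tau',\tau''$ closed span a nonzero two-sided ideal, and hence all of $\operatorname{End}(\mathcal V)$. Choose a basis $W_1,\dots,W_L$ among them. Then $Y\mapsto\max_l|\operatorname{tr}(YW_l)|$ is a norm.

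By unboundedness, there are a closed word $\sigma$ and an index $l$ with $|\operatorname{tr}(M_\sigma W_l)|>\dim\mathcal V$. This product has an eigenvalue of modulus greater than one. Its word is closed and contains $\mathbf f$ and $\mathbf 2$ at distinct positions, so Lemma 5.2 applies. ∎

**Corollary 5.5.** *Fix $C$, $D$ and the parameters $b,k_1,k_2$ of all elements. For Lebesgue-almost every choice of $A$, $B$ and the poles $a$ satisfying Assumptions 3.1 and 3.2, the loop is convergent if and only if it is δISS.*

*Proof.* By Assumption 3.2, $C$ has no zero row. Thus, almost everywhere, $CB$ has no zero entry and, if $m=1$, differs from $a/b$. The matrix $M_{\mathbf 2}$ does not depend on the poles $a$, so Assumption 5.3(b) excludes finitely many values of each pole. Finally, $\rho$ is measurable and positively homogeneous of degree one in $(A,B,a)$. Hence $\{\rho=1\}$ is a null set, and Theorem 5.4 gives the claim. ∎

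### 5.3 The isolated element

The case $G=0$ is a real exception to Theorem 5.4. The following classification is proved in Appendix B.

**Theorem 5.6.** *A nondegenerate FOPE (2) with input $e$ is convergent if and only if at least one of the following holds:*

- *(a) $|a|<1$;*
- *(b) $k_1\ge b/2$;*
- *(c) $|a|=1$ and $k_2\le b/2$;*
- *(d) $|a|>1$ and $-\dfrac b{|a|-1}<k_1<k_2<\dfrac b{|a|+1}$.*

In particular, a HIGS with $\omega_hT<k_h$ is not convergent. The input $e_j=(-1)^j$ has the responses $u_j=\frac b2(-1)^j+c$ for all small $c$.

*Remark 5.7.* Cases (b) and (d) contain open sets of convergent elements with $|a|>1$ and $k_1\ne0$. Connect such an element to any plant with $G\ne0$ and $G_w\ne0$, and replace $B$ by $\varepsilon B$. As $\varepsilon\to0$, an eigenvalue of $M_{\mathbf 0}$ tends to $a$. By Theorem 5.4, the loop fails to be convergent for every sufficiently small $\varepsilon\ne0$.

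## 6 Examples

### 6.1 An unstable plant

Let $x=2x^-+u^-+w^-$ and $e=-x$, with $(a,b,k_1,k_2)=(\frac1{10},2,0,\frac52)$. The LMIs of [1] are infeasible, because $M_1$ has eigenvalue $2$.

In the coordinates $(y,u)$ with $y:=2x+u$, the words $0$, $2$ and $10$ send $(y,u)$ to
$$\big(\tfrac u{10},\ \tfrac u{10}-2y\big),\qquad\big(-\tfrac y2,\ -\tfrac{5y}2\big),\qquad(0,\ -4y),$$
respectively. Each of these maps has norm at most $4/5$ with respect to $\max\{|y|,|u|/5\}$. Every admissible word is a concatenation of the three words, possibly followed by one letter. Hence $\rho<1$ and the loop is δISS.

If instead $0<|k_1|<1$, then $\rho\ge2-k_1>1$, and the loop is not convergent by Theorem 5.4. Convergence can thus depend on the lower slope being exactly zero.

### 6.2 A HIGS with fast sampling

Let (4) be the zero-order-hold discretization of $\dot x=A_cx+B_cu+D_cw$, with $m=1$ and $C(sI-A_c)^{-1}D_c\not\equiv0$. The sampled disturbance step response is then nonzero for small $T$, so Assumption 3.2 holds. Let the controller be a HIGS with fixed $\omega_h,k_h>0$.

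**Proposition 6.1.** *Suppose that $\dot x=(A_c-k(t)B_cC)x$ has a Floquet multiplier of modulus greater than one for some periodic, piecewise constant $k(t)\in\{0,k_h\}$. Then the loop is not convergent for any sufficiently small $T$.*

*Proof.* Over one period of $k$, replace each interval of length $t$ with gain $k_h$ by $\lfloor t/T\rfloor$ letters $2$. Replace each interval of length $t$ with gain $0$ by $\lfloor t/(2T)\rfloor$ copies of $10$. Append one more copy of $10$, and call the resulting closed word $\sigma$.

The subspace $\{u=-bCx\}$ is invariant under $M_\sigma$. On it, $x$ is multiplied by the factors
$$A-c_jBC=I+T(A_c-c_jB_cC)+O(T^2),\qquad c_j\in\{0,\omega_hT,k_h\}.$$
As $T\to0$, their product tends to the continuous-time monodromy matrix. Lemma 5.2 therefore applies for small $T$. ∎

Taking $k\equiv0$ covers every plant with a pole in the open right half-plane.

Lightly damped plants are also affected. For $\ddot y+y=u+w$ and $e=-y$, hold each gain for a quarter of the corresponding oscillation period. One multiplier is then $-\sqrt{1+k_h}$, and its modulus remains greater than one under small damping. These conclusions concern convergence, and do not conflict with non-incremental stability results such as [3, 13].

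### 6.3 A Bode plot without convergence

Let $x=gu^--w^-$ and $e=-x$ with $g\in[1,3]$, and take $(a,b,k_1,k_2)=(\frac12,\frac14,0,1)$. The map $u^-\mapsto u$ has slopes $(2-g)/4$, $0$ and $-g$ in modes $0$, $1$ and $2$. Thus $\rho=g$, and the loop is never δISS.

**Proposition 6.2.** *This loop is convergent if and only if $g\in\{1,2\}$. For every $K$ and all $g$ sufficiently close to $2$, every sum of $K$ sinusoids has a globally exponentially stable steady-state response, with a rate independent of the frequencies, amplitudes and phases.*

*Proof.* Here $G=g/z$, $a/b=2$ and $\lambda=2/3$, while $M_2$ has eigenvalues $0$ and $-g$. For $g\notin\{1,2\}$, Theorem 5.4 excludes convergence.

*Two estimates:* For $w=0$ we have $|u|\le|u^-|/4$, and $u$ is 1-Lipschitz in $w^-$. Hence $[-R,R]$ is invariant for $u$ whenever $R\ge\frac43\|w\|_\infty$. Label a step by $2$ only if it is strictly in mode 2. Such a step satisfies
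$$0<u/u^-<2/3,\qquad w^-=u+gu^-. \tag{10}$$
The $N$-step map of $u$ is continuous and piecewise affine. Except on the set with word $2\cdots2$, its slope has modulus at most $c_N:=|2-g|g^{N-1}/4$. On that set it is a single affine function, whose values are bounded by $(2/3)^NR$ for initial values in $[-R,R]$. An interval of length $\ell$ in $[-R,R]$ is therefore mapped to an interval of length at most
$$c_N\ell+2(2/3)^NR.$$

*The cases $g\in\{1,2\}$:* Here $c_N\le1/4$ for every $N$. After $lN$ or more steps, the image of $[-R,R]$ has length at most $2R\,4^{-l}+\frac83(2/3)^NR$, whatever the initial time. Letting $l,N\to\infty$ and using Remark 2.3 proves convergence.

*Sums of sinusoids:* For frequencies $\omega_1,\dots,\omega_K$ and any integer $h\ge1$, the input is annihilated by
$$\prod_{l=1}^K\big(1-2\cos(h\omega_l)S^h+S^{2h}\big),$$
where $S$ is the forward shift. Suppose that the $N:=2Kh+1$ steps after time $j$ all have label $2$. Then (10) gives $w_j\ne0$ and $|w_{j+l}|\le2(2/3)^l|w_j|$ for $0\le l<N$. The recurrence implies
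$$1\le2\big((1+(2/3)^h)^{2K}-1\big),$$
which is false for a large enough $h$ depending only on $K$. For this $h$, the $N$-step map is $c_N$-Lipschitz, and $c_N<1$ for $g$ near $2$. ∎

The case $g=1$ shows that the conclusion $\rho\le1$ in Theorem 5.4 cannot be made strict. The case $g=2$ shows that $G=a/(bz)$ must be excluded. For $g\neq2$ close to $2$, the loop has a nonlinear Bode plot and passes every convergence experiment with at most $K$ tones, yet some periodic input has an unstable response.

## 7 Conclusions

For linear plants with nondegenerate FOPEs and a disturbance channel of full row rank, δISS is equivalent to stability under admissible switching. For almost all such loops, so is convergence. The only information that the sectors add to an incremental analysis is that a reset is followed by the rest mode.

Outside the settings of Theorems 5.1 and 5.6, we have not characterized convergence when $\rho=1$ or when Assumption 5.3 fails. We also give no bound on the horizon $N$ in Theorem 4.3. Our destabilizing inputs are unrestricted in bandwidth, and Section 6.3 shows that weaker conditions can suffice for restricted classes of inputs.

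## Appendix A: Proofs of technical results

*Proof of Lemma 4.1.* Let $\Phi$ map $\xi=(X_0,w_0,\dots,w_{N-1})$ to $(X_1,\dots,X_N)$, and let $\Phi_\sigma$ be the corresponding linear map for (5) along $\sigma$.

Label each element by its rest mode whenever its previous output is zero, and otherwise by any mode whose equation holds. Since a reset gives output zero, the resulting word is admissible. Thus each $\xi$ satisfies $\Phi(\xi)=\Phi_\sigma(\xi)$ for some admissible $\sigma$.

On a segment from $\xi$ to $\xi'$, the maps $\Phi_\sigma$ give finitely many affine functions. Two distinct ones agree at no more than one point. Between consecutive such points, the continuous map $\Phi$ follows a single one of them. Summing the increments over the subsegments gives
$$\Phi(\xi')-\Phi(\xi)=\sum_lt_l\,\Phi_{\sigma_l}(\xi'-\xi),\qquad t_l\ge0,\quad\sum_lt_l=1.\qquad∎$$

*Proof of Lemma 4.2.* Let $\Gamma$ be a real rational right inverse of $G_w$, and choose $d\ge1$ such that $z^{-d}\Gamma$ is proper. We first construct a trajectory for each element separately.

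Put $e_j=u_j=0$ for $j<d$ and $e_d=1$, so that $u_d\ne0$. At each of the next $N$ steps, let $s$ be the required mode.

- If $u^-\ne0$, use (3) with any $r\in I_s\setminus\{0,b\}$. The new output is zero only if $s$ is a reset.
- If $u^-=0$, the previous step was a reset. Then $s=f$ by admissibility, and we take $e=1$.

Put $e=u=0$ afterwards. As a formal power series in $z^{-1}$, the signal $e+Gu$ is divisible by $z^{-d}$. Hence $w:=-\Gamma(e+Gu)$ is a signal on $j\ge0$, and it satisfies $e=-Gu-G_ww$. The constructed signals are therefore the closed-loop response to $w$ from $X_0=0$. The input can be set to zero from time $d+N$ on. ∎

*Proof of Lemma 5.2.* Repeat $\sigma$ so that its length $N$ is a multiple of the order of every root of unity at which $Z$ loses row rank. The hypotheses are preserved, and $Z(z)$ now has full row rank whenever $z^N=-1$.

*Closing the amplitude:* For each element, start from $u_0=1$ and follow $\sigma$ strictly, as in the previous proof. We claim that $u_N=-1$ can be arranged.

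If the element is reset, then $e$ is a free nonzero number at the step after its last reset. With the later values of $r$ fixed, $u_N$ is a nonzero multiple of this number, so the claim holds.

Otherwise $u_N=\prod_j\mu(r_j)$, with all factors nonzero. At the designated position with mode $f$, the factor $\mu(r)$ takes every real value of sufficiently large modulus, as $r$ approaches $b$ from the two sides. At the designated position with mode 2, $|\mu(r)|$ becomes arbitrarily small as $r\to\infty$. Choose the latter factor small enough, and then choose the former to make the product equal to $-1$.

*Constructing the input:* Extend the signals by $(e,u)_{j+N}=-(e,u)_j$. This preserves (2) and the strict modes. The extended signals are combinations of the exponentials $z^j$ with $z^N=-1$. For each such $z$, solve
$$Z(z)\begin{bmatrix}\hat x\\ \hat w\end{bmatrix}=\begin{bmatrix}B\hat u\\-\hat e\end{bmatrix},$$
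where $\hat u,\hat e$ are the corresponding coefficients. Summing and taking real parts gives a $2N$-periodic input and solution.

All modes are strict, so increments evolve by $\delta X_{lN}=M_\sigma^l\delta X_0$ as long as they remain below a fixed threshold. Since $M_\sigma$ has an eigenvalue outside the unit disk, some arbitrarily small increments reach this threshold. The solution is bounded and unstable, which is incompatible with Definition 2.2. ∎

## Appendix B: Proof of Theorem 5.6

*Sufficiency:* Case (a) follows from Example 4.4. For the other cases, fix a bounded input $e$. For $s\le t$, let $J_{s,t}$ be the interval of values $u_t$ reached from $u_s\in\mathcal S(e_s)$, and let $\ell$ be its length. Every output satisfies $|u_j|\le\bar k\|e\|_\infty$. By Remark 2.3, it suffices to bound $\ell$ by a quantity that tends to zero as $t-s\to\infty$.

Suppose that $s<t$ and $\ell>0$. Then $J_{s,t-1}$ has positive length and
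$$J_{s,t}=(aJ_{s,t-1}+be_t)\cap\mathcal S(e_t).$$
By induction, $e_j\ne0$ for $s\le j\le t$, and each point of $J_{s,t}$ is the end of a trajectory with $u_s\in\mathcal S(e_s)$ and
$$u_j=au_{j-1}+be_j=r_je_j,\qquad r_j\in[k_1,k_2],\qquad s<j\le t. \tag{11}$$

In case (d), we have $\theta:=\max_{[k_1,k_2]}|\mu|<1$. By (3) and (11),
$$\ell\le(k_2-k_1)|e_t|\le\frac{(k_2-k_1)|a|}{b-k_2}\,\theta^{t-s-1}\,\bar k\|e\|_\infty.$$

In cases (b) and (c), take two trajectories $u,u'$ of the form (11) that end at the endpoints of $J_{s,t}$. Put $p_j:=a^{-j}u_j$, $p_j':=a^{-j}u_j'$ and $q_j:=a^{-j}e_j$. Then
$$\Delta:=|p_j-p_j'|=|a|^{-t}\ell$$
does not depend on $j$. It also satisfies $\Delta=|r_j-r_j'||q_j|\le(k_2-k_1)|q_j|$. With $V_j:=p_j^2+p_j'^2$, equation (11) gives
$$V_j-V_{j-1}=bq_j^2\big[(2r_j-b)+(2r_j'-b)\big].$$
Both terms in brackets are nonnegative in case (b), and both are nonpositive in case (c). Thus $V$ is monotone, and each of its steps has size at least
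$$2bq_j^2|r_j-r_j'|=2b\Delta|q_j|\ge\frac{2b\Delta^2}{k_2-k_1}.$$
The total change is at most $V_t$ in case (b). It is at most $V_s$ in case (c), where $|a|=1$. In either case it is at most $2|a|^{-2t}\bar k^2\|e\|_\infty^2$, so
$$\ell^2\le\frac{(k_2-k_1)\,\bar k^2\,\|e\|_\infty^2}{b\,(t-s)}.$$

*Necessity:* Suppose that (a)–(d) all fail, so that $|a|\ge1$ and $k_1<b/2$. We construct a bounded input with two bounded solutions. The input and both solutions vanish for $j>0$.

If $k_2>b/2$, take $u_j=(-a)^j$ and $e_j=2u_j/b$ for $j\le0$. For small $\varepsilon\neq0$, the sequence $u_j+\varepsilon a^j$ is a second solution.

If $k_2\le b/2$, then $|a|>1$. Since (d) fails, there is $r_*\in[k_1,k_2]$ with $r_*<b/2$ and $|\mu(r_*)|\ge1$. The inequality $r_*<b/2$ gives $|\mu(r_*)|<|a|$.

For $j\le0$ and a small $c>0$, choose $r_j\in(k_1,k_2)$ at distance $c/(1+j^2)$ from $r_*$, and at least that far from both endpoints. Define
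$$u_0=1,\qquad u_{j-1}=u_j/\mu(r_j),\qquad e_j=u_j/r_j.$$
Since $\sum_j|r_j-r_*|<\infty$, both $|u_j|$ and $|e_j|$ lie between positive constant multiples of $|\mu(r_*)|^j$. They are therefore bounded for $j\le0$, and so is $(1+j^2)|a|^j/|e_j|$. For small $\varepsilon\ne0$, the sequence $u_j+\varepsilon a^j$ satisfies the same linear recursion and remains in $\mathcal S(e_j)$. It is a second bounded solution. ∎
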